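# Maximum likelihood for input-output hidden Markov models with arbitrary external signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a finite state hidden Markov model whose kernels are driven by an external signal, when one path is observed and the signal is an arbitrary sequence. We first prove a Kakutani-type dichotomy, which tells when two nonparametric models can be distinguished from one path. For Gaussian regression emissions and logistic transitions, we then bound the likelihood ratio over the whole unbounded parameter space, without any stationarity, moment or growth condition on the signal. Suppose that the transition probabilities are bounded below and the variances are distinct. The maximum likelihood estimator is then consistent as soon as the smallest eigenvalues of the design matrices diverge, however slowly, and no estimator is consistent otherwise. It is asymptotically normal as soon as the leverages vanish. These are the classical conditions for least squares. As a special case, we prove for Gaussian noise the parametric rate conjectured by Lehéricy and Touron for hidden Markov models with trends.

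**Keywords:** Hidden Markov model, External signals, Identifiability, Consistency, Asymptotic normality

## 1 Introduction

In an input-output hidden Markov model (HMM), an observed signal $(W_t)$ drives both the transitions of a hidden chain $(X_t)$ and the law of the observation $Y_t$ given $X_t$, see [Bengio and Frasconi, 1994]. These models include Markov-switching regressions, mixtures of experts, and HMMs with trends or seasonality.

Identifiability of homogeneous nonparametric HMMs is established in [Gassiat et al., 2016, Alexandrovich et al., 2016]. With external signals, [David et al., 2024] show that the laws of consecutive triplets determine the kernels, up to permutations of the states which may depend on time and on the signal. When the signal does not repeat itself, however, each of these laws is sampled only once.

Likelihood theory has relied on some regularity of the signal. In [David et al., 2024], convergence of the maximum likelihood estimator (MLE) requires $(Y_t,W_t)$ to be stationary and ergodic. The results of [Ailliot and Pène, 2015, Pouzo et al., 2022] also rest on ergodicity. [Jensen, 2011] allows nonstationary covariates and proves asymptotic normality of solutions of estimating equations when the information grows linearly. Periodic models, fading perturbations and polynomial trends are treated by separate arguments in [Touron, 2019], [Diehn et al., 2019] and [Lehéricy and Touron, 2021]. The last paper proves consistency and conjectures the parametric rate. The recent rates of [Pham et al., 2026] concern independent copies of a homogeneous path of fixed length. For independent regimes, [Jiang and Guntuboyina, 2021] bound the density estimation error under fixed designs, with logarithmic factors in the sample size.

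The signals that motivate these models, such as an emerging trend or rare bursts of activity, need not have any such regularity. In linear regression none is needed. Least squares is consistent exactly when the smallest eigenvalue of the design diverges [Eicker, 1963, Drygas, 1976], and it is asymptotically normal when the leverages vanish [Huber, 1973].

In this paper, we show that the same conditions govern the Gaussian input-output HMMs fitted in [David et al., 2024, Section 4.1]. Theorem 1 is a nonparametric identifiability result for one path. Theorem 2, the main estimate, is a finite-sample bound on the likelihood ratio which holds for every signal. It yields a necessary and sufficient condition for consistency (Theorem 3) and asymptotic normality (Theorem 4). The difficulty is that information may accumulate arbitrarily slowly in one direction and arbitrarily fast in another, while a competing model may exchange its labels as the signal varies. A direct covering argument loses the logarithm of the largest design eigenvalue, and this loss can exceed all the information in the weakest direction.

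Section 2 deals with identifiability and Section 3 with the MLE. Section 4 gives examples and Section 5 concludes. The proofs for Section 3 are in Appendix A.

**Notations.** The state space is $\mathsf X=\{1,\dots,K\}$, with $K\geqslant2$ known. We write $Y_{i:j}=(Y_i,\dots,Y_j)$, $|\cdot|$ for the Euclidean norm, and $h^2(P,P')=1-\int\sqrt{dP\,dP'}$ for the squared Hellinger distance. Unless stated otherwise, the positive constants $c,C$ depend only on $K$ and on the numbers $\sigma,s_-,s_+$ introduced below. They may change from line to line.

## 2 Identifiability from a single path

The signal $(w_t)_{t\geqslant1}$ is deterministic. A random exogenous signal is handled by conditioning on it. A model $\vartheta$ then consists of an initial law $\pi$, transition matrices $Q_t=Q_{t|w_t,w_{t+1}}$, and emission densities $f_{t,x}=f_{t|w_t,x}$ with respect to a $\sigma$-finite measure. Its likelihood is
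$$L_n(\vartheta)=\sum_{x_{1:n}}\pi(x_1)\prod_{t<n}Q_t(x_t,x_{t+1})\prod_{t\leqslant n}f_{t,x_t}(Y_t).$$
Stars refer to the true model, whose initial law is arbitrary. Fix $\sigma>0$ and consider the following assumptions.

**H1** For all $t,x,x'$, $Q^*_t(x,x')\geqslant\sigma$.

**H2** There exists $t_0\geqslant1$ such that $\|f^*_{t,x}-f^*_{t,x'}\|_1\geqslant\sigma$ for all $t\geqslant t_0$ and $x\neq x'$.

**H3** For all $t$, $|\det Q^*_t|\geqslant\sigma$.

Let $F_t=\sum_x(f_{t,x}+f^*_{t,x})$. For permutations $\tau,\tau'$ of $\mathsf X$, define
$$e_t(\tau)^2=\sum_x\int\frac{(f_{t,\tau x}-f^*_{t,x})^2}{F_t},$$
$$\delta_t^2=\min_{\tau,\tau'}\Big\{e_t(\tau)^2+e_{t+1}(\tau')^2+\sum_{x,x'}\big(Q_t(\tau x,\tau'x')-Q^*_t(x,x')\big)^2\Big\}.$$
Note that $\delta_t\leqslant C$ and $\|f_{t,\tau x}-f^*_{t,x}\|_1\leqslant\sqrt{2K}\,e_t(\tau)$.

**Theorem 1.** *Assume H1-2 and let $\vartheta$ be any model with $K$ states.*

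*(a) If H3 holds, then for all $n$,*
$$\mathbb E^*\big[(L_n(\vartheta)/L_n(\vartheta^*))^{1/2}\big]\leqslant\exp\Big(-c\sum_{t=t_0+K}^{n-K}\delta_t^2\Big).$$
*In particular, the two laws of $(Y_t)_{t\geqslant1}$ are mutually singular if $\sum_t\delta_t^2=\infty$.*

*(b) If $\sum_t\delta_t^2<\infty$, and all transition probabilities and densities of both models are positive, the two laws are equivalent.*

This is an analogue for input-output HMMs of the theorem of [Kakutani, 1948] on product measures. Part (a) assumes nothing about the competitor $\vartheta$.

We first reduce the problem to short windows. Fix $m\geqslant1$, and let $P^\vartheta_{t,\nu}$ be the law of $Y_{t-m+1:t+m}$ when the kernels are those of $\vartheta$ and $X_{t-m+1}\sim\nu$. Set
$$h_{t,m}(\vartheta)=\inf h(P^\vartheta_{t,\nu},P^{\vartheta^*}_{t,\nu^*}),$$
where the infimum is over all $\nu$ and all $\nu^*$ with entries at least $\sigma$.

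**Proposition 1.1.** *Let $\mathcal T\subset\{m+1,\dots,n-m\}$ be such that the entries of $Q^*_{t-m}$ are at least $\sigma$ for all $t\in\mathcal T$. For every model $\vartheta$,*
$$\mathbb E^*\big[(L_n(\vartheta)/L_n(\vartheta^*))^{1/2}\big]\leqslant\exp\Big(-\frac1{2m}\sum_{t\in\mathcal T}h_{t,m}(\vartheta)^2\Big).$$

*Proof.* The sequence $Z_j=(L_j(\vartheta)/L_j(\vartheta^*))^{1/2}$ is a supermartingale. Let $t\in\mathcal T$. Given $Y_{1:t-m}$, the next $2m$ observations have laws $P^\vartheta_{t,\nu}$ and $P^{\vartheta^*}_{t,\nu^*}$, where $\nu$ and $\nu^*\geqslant\sigma$ are the prediction filters. Hence
$$\mathbb E^*[Z_{t+m}\mid Y_{1:t-m}]\leqslant(1-h_{t,m}^2)Z_{t-m}.$$
The windows indexed by one residue class modulo $2m$ are disjoint. Iterate over the class for which $\sum h_{t,m}^2$ is largest. □

*Proof of Theorem 1(a).* It suffices to prove that $\delta_t\leqslant Ch_{t,K}(\vartheta)$ for $t\geqslant t_0+K$. Fix $\nu$ and $\nu^*\geqslant\sigma$. Let $\mathbb E,\mathbb E^*$ be the expectations under the two models on this window, and $h$ the Hellinger distance between the laws of the observations. Since $\delta_t\leqslant C$, we may assume that $h$ is below any given constant. We give a quantitative form of the three-view argument of [Gassiat et al., 2016], using the rank argument of [Alexandrovich et al., 2016].

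*Step 1.* For $i\in\{t,t+1\}$, we construct $\mathbb R^K$-valued functions $\phi_i$ of $Y_{i-K+1:i-1}$ and $\psi_i$ of $Y_{i+1:i+K-1}$, bounded by $C$, such that
$$\mathbb E^*[\phi_{i,a}\mid X_i=x]=\mathbb E^*[\psi_{i,a}\mid X_i=x]=\mathbf 1_{a=x}.$$
For this step, replace each $Y_j$ by the indicators of the sets $\{f^*_{j,x}>f^*_{j,x'}\}$. The observations then lie in a fixed finite set and H2 still holds.

Let $\mathcal V_j$ be the space of functions $x\mapsto\mathbb E^*[g(Y_{j+1:i+K-1})\mid X_j=x]$. It contains the constants. Moreover $\mathcal V_{j-1}=Q^*_{j-1}\mathcal V'_j$, where $\mathcal V_j'\supset\mathcal V_j$ is spanned by the functions $x\mapsto f^*_{j,x}(y)v(x)$ with $v\in\mathcal V_j$. If $\mathcal V'_j=\mathcal V_j$, then $\mathcal V_j$ is stable under multiplication by a family of functions which separates the states, so $\mathcal V_j=\mathbb R^K$. By H3, the dimension therefore increases at each backward step until it reaches $K$. Thus $\mathcal V_i=\mathbb R^K$.

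The same holds for the reversed chain, whose transition matrices are invertible because all state probabilities are at least $\sigma$. The finite-alphabet parameters satisfying our assumptions on the window form a compact set, so the resulting matrices of rank $K$ have uniformly bounded left inverses. This gives $\phi_i$ and $\psi_i$. Adding $1-\sum_a\phi_{i,a}$ to $\phi_{i,1}$, and likewise for $\psi_i$, we may assume that their coordinates sum to one.

*Step 2.* Let $\pi_i$ be the law of $X_i$ under the competitor, and let $A_i(a,x)=\mathbb E[\phi_{i,a}\mid X_i=x]$ and $B_i(a,x)=\mathbb E[\psi_{i,a}\mid X_i=x]$. Columns corresponding to null states are set to any probability vector. For bounded $g$, write $\|g\|^2=\int g^2F_i$ and $\Gamma=\mathrm{diag}(\int gf_{i,x})$, and define $\Gamma^*$ similarly. Then
$$M(g):=\mathbb E[\phi_i\,g(Y_i)\,\psi_i^\top]=A_i\Gamma\,\mathrm{diag}(\pi_i)B_i^\top,\qquad M^*(g)=\Gamma^*\mathrm{diag}(\pi_i^*).$$
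By the Cauchy-Schwarz inequality, $|M(g)-M^*(g)|\leqslant Ch\|g\|$. Taking $g=1$ shows that the bounded matrices $A_i$, $B_i$ and $\mathrm{diag}(\pi_i)$ have determinants at least $c$ in absolute value. Now
$$M(g)-\Gamma^*M(1)=(A_i\Gamma-\Gamma^*A_i)\,\mathrm{diag}(\pi_i)B_i^\top,\qquad M^*(g)-\Gamma^*M^*(1)=0,$$
so $|A_i\Gamma-\Gamma^*A_i|\leqslant Ch\|g\|$. Taking the supremum over $g$ in each entry gives
$$|A_i(a,x)|\Big(\int\frac{(f_{i,x}-f^*_{i,a})^2}{F_i}\Big)^{1/2}\leqslant Ch. \tag{1}$$
By transposition, (1) also holds for $B_i$.

Expanding $\det A_i$ gives a permutation $\tau_i$ with $|A_i(a,\tau_ia)|\geqslant c$ for all $a$. Hence $e_i(\tau_i)\leqslant Ch$. Relabel the competitor so that $\tau_i$ is the identity. By H2, the integral in (1) is at least $c$ when $x\neq a$. The off-diagonal entries of $A_i$ and $B_i$ are thus $O(h)$. As their columns sum to one, both matrices equal $\mathrm{Id}+O(h)$.

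*Step 3.* The matrix $\mathbb E[\phi_t\psi_{t+1}^\top]=A_t\,\mathrm{diag}(\pi_t)Q_tB_{t+1}^\top$ is within $Ch$ of $\mathrm{diag}(\pi_t^*)Q_t^*$. By Step 2, so is $\mathrm{diag}(\pi_t)Q_t$. Normalizing the rows gives $|Q_t-Q_t^*|\leqslant Ch$. □

*Proof of Theorem 1(b).* Since $\delta_t\to0$, H2 implies that for large $t$ the optimal $\tau'$ in $\delta_t$ equals the optimal $\tau$ in $\delta_{t+1}$. A time-dependent relabelling leaves the law of the observations unchanged. We may therefore assume that $\sum_t(e_t(\mathrm{id})^2+|Q_t-Q^*_t|^2)<\infty$. The transition probabilities of both models are then bounded below by some $\sigma'>0$, on which the constants of this proof may depend.

Let $\varepsilon_t$ be the Hilbert projective distance between the two laws of $X_t$ given $Y_{1:t-1}$. For $t\geqslant2$ these laws have entries at least $\sigma'$, so $\varepsilon_t$ is comparable to their Euclidean distance. Multiplication by a positive diagonal matrix is an isometry for the Hilbert metric, and each $Q_t$ contracts it by a fixed factor $\rho<1$ [Birkhoff, 1957]. Changing first the filter and then the kernels in one update gives, for $t\geqslant 2$,
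$$\varepsilon_{t+1}\leqslant\rho\varepsilon_t+C|Q_t-Q_t^*|+C\sum_x\frac{|f_{t,x}-f^*_{t,x}|}{F_t}(Y_t).$$
Under either model, the density of $Y_t$ is at most $F_t$. Hence $\sum_t\varepsilon_t^2$ has finite expectation under both.

The two predictive densities of $Y_t$ have sum at least $\sigma'F_t$, so their squared Hellinger distance is at most $C(\varepsilon_t^2+e_t(\mathrm{id})^2)$. We conclude by the Kabanov-Liptser-Shiryaev criterion [Shiryaev, 1996, Chapter VII, §6]: if $P$ and $P'$ have equivalent finite-dimensional marginals, and the squared Hellinger distances between their predictive laws are summable $P$-a.s., then $P\ll P'$. □

## 3 Consistency and asymptotic normality

Let $u_t\in\mathbb R^p$ and $v_t\in\mathbb R^q$ be arbitrary features of time and of the signal. We consider the model
$$f^\theta_{t,x}=\mathcal N(\beta_x\cdot u_t,\;s_x^2),\qquad Q^\theta_t(x,x')=\frac{\exp(\omega_{xx'}\cdot v_t)}{\sum_{x''}\exp(\omega_{xx''}\cdot v_t)}. \tag{2}$$
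The set $\Theta$ consists of all $\theta=(\beta,s,\omega)$ with $\beta_x\in\mathbb R^p$, $s_x\in[s_-,s_+]\subset(0,\infty)$, and $\omega_{xx'}\in\mathbb R^q$ normalized by $\sum_{x'}\omega_{xx'}=0$. We identify it linearly with a subset of $\mathbb R^d$, where $d=K(p+1)+K(K-1)q$. No bound is imposed on $\beta$ or $\omega$.

The data follow (2) with parameter $\theta^*$, where $s_-<s^*_x<s_+$, and with an arbitrary initial law. The law $\mathbb P_\theta$ and the loglikelihood $\ell_n(\theta)=\ln L_n(\theta)$ use the uniform initial law. An MLE is any estimator such that $\ell_n(\hat\theta_n)\geqslant\sup_\Theta\ell_n-1/n$. Let $\Theta^*$ be the finite set of relabellings of $\theta^*$ by a single permutation. Assumption H3 is not used from now on, so independent regimes are allowed.

The kernels $(f^\theta_t,f^\theta_{t+1},Q^\theta_t)$ are encoded by the vector
$$\eta_t(\theta)=\big((\beta_x\cdot u_t,s_x)_x,\ (\beta_x\cdot u_{t+1},s_x)_x,\ (\omega_{xx'}\cdot v_t)_{x,x'}\big),$$
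which is linear in $\theta$. Let $\mathcal A_t$ be the set of vectors obtained from $\eta_t(\theta^*)$ by permuting the states at time $t$ and, separately, the states at time $t+1$.

Call $t\geqslant2$ *regular* if the entries of $Q^*_{t-1}$ and $Q^*_t$ are at least $\sigma$ and the inequality in H2 holds at times $t$ and $t+1$. Let $\mathcal T_n$ be the set of regular times $t<n$, and let $N_n=n-|\mathcal T_n|$. Under H1-2, $N_n\leqslant t_0+1$. Our loss is
$$D_n(\theta)^2=\sum_{t\in\mathcal T_n}r_t(\theta)^2,\qquad r_t(\theta)=1\wedge\mathrm{dist}(\eta_t(\theta),\mathcal A_t).$$

**Theorem 2.** *For all feature sequences, all $\theta^*$, all $n\geqslant2$ and all $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\forall\theta\in\Theta,\qquad\ell_n(\theta)-\ell_n(\theta^*)\leqslant C\big\{d\ln(d+N_n)+\ln(1/\alpha)\big\}-c\,D_n(\theta)^2.$$

Under H1-2, the error of the MLE accumulated over the whole path thus satisfies $D_n(\hat\theta_n)=O_{\mathbb P^*}(1)$, whatever the signal. If H1 or H2 fails, the theorem still applies and the cost is at most $d\ln n$. The chi-square limit in Theorem 4 shows that the dependence on $d$ is optimal up to the logarithm.

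Write $D_\infty=\lim_nD_n$, $U_n=\sum_{t\leqslant n}u_tu_t^\top$ and $V_n=\sum_{t<n}v_tv_t^\top$. Note that H1 holds for some $\sigma$ whenever $(v_t)$ is bounded. Likewise H2 holds, for every signal, whenever the $s_x^*$ are distinct.

**Theorem 3.** *Assume H1-2. The laws of $(Y_t)_{t\geqslant1}$ under $\mathbb P_\theta$ and $\mathbb P^*$ are singular if $D_\infty(\theta)=\infty$ and equivalent otherwise. Consider the condition*
$$D_\infty(\theta)=\infty\quad\text{for all }\theta\in\Theta\setminus\Theta^*. \tag{3}$$

*(a) If (3) holds, then $\mathrm{dist}(\hat\theta_n,\Theta^*)\to0$ in probability. If (3) fails at some $\theta$, no estimator is consistent up to relabelling at both $\theta^*$ and $\theta$.*

*(b) If the $s_x^*$ are distinct, then (3) is equivalent to*
$$\lambda_{\min}(U_n)\to\infty\quad\text{and}\quad\lambda_{\min}(V_n)\to\infty. \tag{4}$$

For the limit law, we use the leverage condition of linear regression.

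**H4** The matrices $U_n$ and $V_n$ are invertible for large $n$, and
$$\max_{t\leqslant n}u_t^\top U_n^{-1}u_t+\max_{t<n}v_t^\top V_n^{-1}v_t\to0.$$

Let $\mathcal I_n$ be the Fisher information of $Y_{1:n}$ under $\mathbb P_{\theta^*}$, and define the symmetric matrix $G_n$ by
$$\theta^\top G_n\theta=\|\theta\|_n^2=\sum_x\beta_x^\top U_n\beta_x+n|s|^2+\sum_{x,x'}\omega_{xx'}^\top V_n\omega_{xx'}.$$

**Theorem 4.** *Assume H1, H2, H4 and one of the following:*

*(i) the $s^*_x$ are distinct;*

*(ii) $(u_t)$ is bounded and (3) holds;*

*(iii) $u_t=(1,t,\dots,t^{p-1})$.*

*Then $cG_n\preceq\mathcal I_n\preceq CG_n$ for large $n$ and, after relabelling $\hat\theta_n$,*
$$\mathcal I_n^{1/2}(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,\mathrm{Id}),\qquad 2\{\ell_n(\hat\theta_n)-\ell_n(\theta^*)\}\Rightarrow\chi^2_d.$$

Under H1, the information in the complete data $(X_{1:n},Y_{1:n})$ is of order $G_n$. Hiding the states therefore costs at most a constant factor in every direction. No rescaling of the design is assumed to converge.

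## 4 Examples

### 4.1 Bounded signals

The seasonal model with external signals of [David et al., 2024] has $u_t=v_t=(1,w_t,\cos(2\pi t/52),\sin(2\pi t/52))$. Let $(w_t)$ be bounded and the variances distinct, as in their simulations. Then H1-2 hold, and (4) implies H4. Exactly one of two cases occurs.

- The signal differs from a linear combination of the other three features by a square-summable sequence. No estimator is then consistent at all such parameters.
- Otherwise, the MLE is consistent and asymptotically normal.

For instance, let $w_t=\mathbf 1_S(t)$, where $S$ is an infinite set of density zero. The effects of the signal on the means and on the transitions are estimated at rate $|S\cap[1,n]|^{-1/2}$, however sparse $S$ is. These effects do not appear in the limit of $\ell_n/n$.

### 4.2 Hidden Markov models with trends

Let $u_t=(1,t,\dots,t^{p-1})$ and $v_t=1$, and let the pairs $(\beta^*_x,s^*_x)$ be distinct. A nonzero polynomial is eventually bounded away from zero, so H2 holds. The leverages are $O(1/n)$.

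By Theorem 4(iii), the transition matrix and the variances are estimated at rate $n^{-1/2}$, with a Gaussian limit. The trends are estimated at the same rate uniformly on $\{1,\dots,n\}$. This proves the conjecture of [Lehéricy and Touron, 2021, Section 4.1] for Gaussian noise, the setting of the experiment which suggested it.

### 4.3 Labels exchanged by the signal

With equal variances, (4) does not imply (3). For independent regimes, this kind of ambiguity is known from [Hennig, 2000]. Take $K=2$, $w_t\in\{0,1\}$, $u_t=(1-w_t,w_t)$ and $v_t=1$. Let $\beta_1^*=-\beta_2^*=(1,1)$ and $s_1^*=s_2^*$, and let the chain stay in its state with probability $a\neq1/2$. Suppose that both values of the signal occur infinitely often, so that (4) holds.

If $D_\infty(\theta)<\infty$, then $r_t(\theta)\to0$. Up to relabelling, this leaves one candidate besides $\theta^*$. It has $\beta_1=-\beta_2=(1,-1)$ and staying probability $1-a$. For this candidate, $r_t$ is zero when $w_t\neq w_{t+1}$ and a positive constant otherwise. Hence (3) holds if and only if $w_t=w_{t+1}$ infinitely often. In that case Theorem 4(ii) applies, however rare the repetitions are.

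## 5 Conclusion

Under H1-2, maximum likelihood recovers the parameters of model (2) whenever one path identifies them. With distinct variances, the signal only has to satisfy the design conditions of ordinary regression.

Our results concern well-specified models with a known number of states and an exogenous signal. They do not cover misspecification, which [David et al., 2024] allow in the stationary case, or autoregressive terms. Theorem 3 gives convergence in probability, while Theorem 2 gives $D_n(\hat\theta_n)^2=O(\ln n)$ almost surely. We leave open whether (4) alone gives almost sure convergence when the variances are distinct.

## A Additional proofs

At a regular time, the true pairs (mean, standard deviation) of distinct states are at distance at least some $c_0\in(0,1]$. Indeed, Gaussian densities are Lipschitz in $L^1$ with respect to these pairs. Distinct points of $\mathcal A_t$ are therefore $c_0$-separated, already in their emission coordinates. Lemmas 2.1 and 2.2 are proved in Section A.4.

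### A.1 Proof of Theorem 2

Since $\mathbb P^*\leqslant K\mathbb P_{\theta^*}$, we may assume that the true initial law is uniform. Write $Z(\theta)=(L_n(\theta)/L_n(\theta^*))^{1/2}$. For $R\geqslant1$, let $B_R=\{\theta\in\Theta:D_n(\theta)\leqslant R\}$ and $\Lambda=(d+N_n)R$. We shall construct an event $E_R$ such that
$$\mathbb P^*(E_R^c)\leqslant e^{-R^2},\qquad\mathbb E^*\Big[\mathbf 1_{E_R}\sup_{\theta\in B_R}Z(\theta)e^{c_1D_n(\theta)^2}\Big]\leqslant\Lambda^{Cd}. \tag{5}$$
We use brackets and peeling as in [Wong and Shen, 1995], but only on a small set of times. The other times are handled by convexity.

*Step 1: a small set of times.* Apply Lemma 2.2 to the times in $\mathcal T_n$ with $\kappa=c_2/\sqrt d$, where $c_2$ is chosen in Step 3. Add to the resulting set all times of $\{1,\dots,n\}\setminus\mathcal T_n$. We obtain a set $\mathcal H$ with $|\mathcal H|\leqslant\Lambda^2$, and a partition of $B_R$ into at most $\Lambda^{Cd}$ cells, within each of which
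$$\sum_{t\notin\mathcal H}|\eta_t(\theta-\theta')|^2\leqslant c_2^2/d. \tag{6}$$

*Step 2: the times in $\mathcal H$.* Let $I_t$ be the set of points within distance $M=C\Lambda$ of one of the true means at time $t$. Let $E_R=\{Y_t\in I_t\text{ for all }t\in\mathcal H\}$. For $C$ large enough, $\mathbb P^*(E_R^c)\leqslant2\Lambda^2e^{-M^2/(2s_+^2)}\leqslant e^{-R^2}$.

Set $\varepsilon=\Lambda^{-3}$. We refine the partition so that, within each cell and for $t\in\mathcal H$,
$$\sup_{y\in I_t}|f^\theta_{t,x}(y)-f^{\theta'}_{t,x}(y)|\leqslant\varepsilon,\qquad|Q^\theta_t(x,x')-Q^{\theta'}_t(x,x')|\leqslant\varepsilon. \tag{7}$$
To do so, take a grid of mesh $c\varepsilon$ on $[-M',M']$, with $M'=M+C/\varepsilon$. Record the position relative to this grid of each affine function
$$s_x,\qquad(\beta_x-\beta^*_{x'})\cdot u_t,\qquad(\omega_{xx''}-\omega_{xx'})\cdot v_t,\qquad t\in\mathcal H.$$
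This uses at most $\Lambda^C$ hyperplanes in $\mathbb R^d$, so there are at most $\Lambda^{Cd}$ records.

Consider two parameters with the same record. Their standard deviations differ by at most $c\varepsilon$. Their means either differ by at most $c\varepsilon$, or are both at distance at least $C/\varepsilon$ from $I_t$. This gives the first part of (7). Next, $1/Q_t^\theta(x,x')$ is a sum of $K$ exponentials of recorded functions, and is at least one. If an exponent is at least $M'$, both probabilities are at most $e^{-M'}$. Otherwise, corresponding terms either have ratio within $e^{\pm c\varepsilon}$ or are both at most $e^{-M'}$. This gives the second part.

Fix a cell $\mathcal C$, and choose $\theta^0\in\mathcal C$ with $D_n(\theta^0)^2\geqslant\sup_{\mathcal C}D_n^2-1$. For $t\in\mathcal H$, define
$$\bar f_{t,x}=\frac{f^{\theta^0}_{t,x}+\varepsilon\mathbf 1_{I_t}}{1+\varepsilon\,\mathrm{Leb}(I_t)},\qquad\bar Q_t(x,x')=\frac{Q^{\theta^0}_t(x,x')+\varepsilon}{1+K\varepsilon}.$$
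For $\theta\in\mathcal C$, let $\bar\theta$ be the model which uses these kernels on $\mathcal H$ and those of $\theta$ elsewhere. Each denominator is at most $1+C\Lambda^{-2}$. By (7), $L_n(\theta)\leqslant CL_n(\bar\theta)$ on $E_R$.

*Step 3: the other times.* For $z=(b,\gamma,\xi)\in\mathbb R^d$, with blocks of the same shape as $(\beta,s,\omega)$, set
$$\zeta_t(z)=(b_x\cdot u_t,\ \gamma_x,\ \xi_{xx'}\cdot v_t)_{x,x'},\qquad\|z\|^2=\sum_{t\notin\mathcal H}|\zeta_t(z)|^2.$$
Let $\vartheta_z$ be the model which uses $\bar f,\bar Q$ on $\mathcal H$ and, elsewhere, the kernels proportional to
$$f^{\theta^0}_{t,x}(y)\exp\big\{(b_x\cdot u_t)(y-\beta^0_x\cdot u_t)+\gamma_x(y-\beta^0_x\cdot u_t)^2\big\},\qquad Q^{\theta^0}_t(x,x')e^{\xi_{xx'}\cdot v_t}.$$
It is well defined when $\|z\|\leqslant c_3:=1\wedge(4s_+^2)^{-1}$. On this set, the logarithm of each normalizing constant is a convex function of $\zeta_t(z)$ with Hessian bounded by $C$.

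Subtract from each of these functions its tangent at $0$. For every path $x_{1:n}$, the complete-data loglikelihood of $\vartheta_z$ then becomes an affine function of $z$ minus a remainder in $[0,C\|z\|^2]$. Let $S(z)$ be the sum over paths of the exponentials of these affine functions. It is convex, and
$$L_n(\vartheta_z)\leqslant S(z)\leqslant CL_n(\vartheta_z)\qquad\text{for }\|z\|\leqslant c_3.$$

For $\theta\in\mathcal C$, we have $\bar\theta=\vartheta_z$ with
$$b_x=(\beta_x-\beta_x^0)/s_x^2,\qquad\gamma_x=\big((s^0_x)^{-2}-s_x^{-2}\big)/2,\qquad\xi=\omega-\omega^0.$$
By (6), $\|z\|\leqslant c_3/\sqrt d$ if $c_2$ is small enough. We may work modulo the null space of $\|\cdot\|$, along which $\vartheta_z$ and $S$ are constant. The ball of radius $c_3/\sqrt d$ lies in the convex hull of at most $2d$ points $z_j$, namely $\pm c_3$ times an orthonormal basis (or the origin if the seminorm vanishes). Hence, on $E_R$,
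$$\sup_{\theta\in\mathcal C}L_n(\theta)\leqslant C\max_jL_n(\vartheta_{z_j}). \tag{8}$$

*Step 4: the finitely many remaining models.* Let $\varrho_t$ be the largest squared Hellinger distance between corresponding emission laws or transition rows of $\vartheta_{z_j}$ and $\theta^0$ at time $t$. We have $\varrho_t\leqslant C\Lambda^{-2}$ on $\mathcal H$ and $\varrho_t\leqslant C|\zeta_t(z_j)|^2$ elsewhere. Thus $\sum_t\varrho_t\leqslant C$.

Started from the same law of $X_t$, the two laws of $(Y_t,Y_{t+1})$ are within squared Hellinger distance $2\varrho_t+\varrho_{t+1}$. By the triangle inequality and Lemma 2.1,
$$\sum_{t\in\mathcal T_n}h_{t,1}(\vartheta_{z_j})^2\geqslant\frac12\sum_{t\in\mathcal T_n}h_{t,1}(\theta^0)^2-C\geqslant cD_n(\theta^0)^2-C.$$
Proposition 1.1, (8) and the choice of $\theta^0$ give $\mathbb E^*[\mathbf 1_{E_R}\sup_{\mathcal C}Ze^{c_1D_n^2}]\leqslant Cd$. Summing over the cells proves (5).

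*Step 5: peeling.* Let $R_0^2=C_0\{d\ln(d+N_n)+\ln(1/\alpha)\}$ and $R_j=2^jR_0$. By (5) and Markov's inequality, the bound
$$\ln Z\leqslant c_1R_j^2/8-c_1D_n^2\quad\text{on }B_{R_j}$$
fails with probability at most $e^{-R_j^2}+((d+N_n)R_j)^{Cd}e^{-c_1R_j^2/8}$. For $C_0$ large enough, these probabilities sum to at most $\alpha$. Given $\theta$, take the least $j$ such that $\theta\in B_{R_j}$. Then $R_j^2\leqslant R_0^2+4D_n(\theta)^2$, and the theorem follows. □

### A.2 Proof of Theorem 3

If $D_\infty(\theta)=\infty$, Proposition 1.1 and Lemma 2.1 show that the Hellinger affinity tends to zero, so the laws are singular. Otherwise they are equivalent by Theorem 1(b), since $\delta_t\leqslant Cr_t(\theta)$. Equivalent laws have the same limits in probability, which proves the second claim of (a).

Next, (3) always implies (4). Suppose that $\lambda_{\min}(U_n)\leqslant M$ for all $n$. The nonempty compact sets $\{b:|b|=1,\ b^\top U_nb\leqslant M\}$ decrease, so they have a common point $b$. Adding a small multiple of $b$ to $\beta_1^*$ gives $\theta\notin\Theta^*$ with $D_\infty(\theta)<\infty$. For $V_n$, add such a vector to $\omega^*_{11}$ and subtract it from $\omega^*_{12}$.

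Assume (3) and fix $R$. By (4), there are $\lfloor R^2\rfloor+1$ disjoint finite sets of regular times on each of which the linear map $\theta\mapsto(\eta_t(\theta))_t$ is injective. If $n$ is large and $D_n(\theta)\leqslant R$, then $r_t(\theta)<1$ throughout one of these sets, which confines $\theta$ to a bounded set. The sets $\{D_n\leqslant R\}$ are therefore eventually compact. They decrease to $\Theta^*$ by (3), so they eventually lie in any neighbourhood of $\Theta^*$. Since $D_n(\hat\theta_n)=O_{\mathbb P^*}(1)$ by Theorem 2, (a) follows.

Finally, assume (4) and distinct variances, and let $D_\infty(\theta)<\infty$. Then $r_t(\theta)\to0$, so after relabelling $s=s^*$. For large $t$, the point of $\mathcal A_t$ nearest to $\eta_t(\theta)$ must be $\eta_t(\theta^*)$. Hence $\sum_t|\eta_t(\theta-\theta^*)|^2<\infty$, and (4) gives $\theta=\theta^*$. □

### A.3 Proof of Theorem 4

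For $b\in\mathbb R^d$ we have $\|b\|_n^2\leqslant\sum_{t<n}|\eta_t(b)|^2\leqslant2\|b\|_n^2$. Let $a_t$ be the operator norm of $z\mapsto\eta_t(G_n^{-1/2}z)$ for $t<n$, and let $a_n=a_{n-1}$. Then $\sum_ta_t^2\leqslant4d$, and $\kappa_n:=\max_ta_t\to0$ by H4. We write $\mathbb E$ for the expectation under $\mathbb P_{\theta^*}$. Tightness and convergence in probability transfer to $\mathbb P^*\leqslant K\mathbb P_{\theta^*}$. In Steps 1 to 3, constants may also depend on $d$ and $\theta^*$.

*Step 1: localization.* Fix $R$. We claim that for large $n$, every $\theta$ with $D_n(\theta)\leqslant R$ has a relabelling such that
$$r_t(\theta)\geqslant c\wedge|\eta_t(\theta-\theta^*)|\qquad\text{for all }t\in\mathcal T_n. \tag{9}$$
It suffices to show that $\eta_t(\theta)$ is at distance at least $c$ from all points of $\mathcal A_t$ other than $\eta_t(\theta^*)$.

- In case (i), a relabelling satisfies $|s-s^*|\leqslant CR/\sqrt n$, and the claim follows from the coordinates $s_x$.
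- In case (ii), the sets $\{D_n\leqslant R\}$ shrink to $\Theta^*$ by Section A.2. Since $(u_t)$ is bounded, a relabelling has means and standard deviations uniformly close to the true ones.
- In case (iii), at least $n/2$ regular times have $r_t(\theta)\leqslant2R/\sqrt n$. At least $cn$ of them have the same optimal permutation at time $t$, which we may take to be the identity. Among them choose $p$ times with mutual distances at least $c'n$. Lagrange interpolation gives $|(\beta_x-\beta_x^*)\cdot u_t|\leqslant CR/\sqrt n$ for all $t\leqslant n$. Also $|s-s^*|\leqslant 2R/\sqrt n$.

This proves (9). For any $b$, scaling $b$ down to norm $c/\kappa_n$ if necessary gives
$$\sum_{t\in\mathcal T_n}c^2\wedge|\eta_t(b)|^2\geqslant(1-N_n\kappa_n^2)\min(\|b\|_n^2,\ c^2/\kappa_n^2).$$
Hence $\|\theta-\theta^*\|_n\leqslant2R$ for large $n$. By Theorem 2, $\hat z_n=G_n^{1/2}(\hat\theta_n-\theta^*)$ is tight after relabelling.

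*Step 2: quadratic expansion.* As in [Bickel et al., 1998], we differentiate under the conditional law of the hidden path. Write $\theta=\theta^*+G_n^{-1/2}z$ with $|z|\leqslant M$, and view $\ell_n$ as a function of $z$. For large $n$, all transition probabilities are at least $\sigma/2$ and all means are within $1$ of the true ones.

Let $\langle\cdot\rangle_z$ denote expectation given $Y_{1:n}$ under $\theta$. Under this conditional law, $(X_t)$ is a Markov chain with kernels proportional to $Q_t^\theta(x,x')k_t(x')$ for some positive functions $k_t$. Their Dobrushin coefficients are thus at most $\rho=1-\sigma/2$. By the $\phi$-mixing covariance inequality [Ibragimov, 1962], functions $F$ of $X_{1:i}$ and $F'$ of $X_{j:n}$, with $i\leqslant j$, satisfy
$$|\mathrm{Cov}_z(F,F')|\leqslant2\rho^{(j-i)/2}\langle F^2\rangle_z^{1/2}\langle F'^2\rangle_z^{1/2}. \tag{10}$$

Let $g_t=\ln f^\theta_{t,X_t}(Y_t)+\ln Q^\theta_t(X_t,X_{t+1})$, without the last term when $t=n$, and let $g=\sum_tg_t$. Primes denote derivatives in $z$ along a unit vector. For $1\leqslant j\leqslant3$,
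$$|g_t^{(j)}|\leqslant Ca_t^j\big(1+|Y_t-\beta_{X_t}\cdot u_t|^2\big).$$
Conditioning on the other states shows that
$$\langle\mathbf 1_{X_t=x}\rangle_z\leqslant\frac{Cf^\theta_{t,x}(Y_t)}{\sum_{x'}f^\theta_{t,x'}(Y_t)}\leqslant C\exp\big(C\Xi_t-c|Y_t-\beta_x\cdot u_t|^2\big),$$
where $\Xi_t=1+\min_x|Y_t-\beta_x^*\cdot u_t|^2$ has moments of all orders, bounded uniformly in $t$. Consequently, however far apart the means are,
$$\langle|g_t^{(j)}|^k\rangle_z^{1/k}\leqslant C_ka_t^j\,\Xi_t\qquad\text{for all }k\geqslant1. \tag{11}$$

We have
$$\ell_n''=\langle g''\rangle_z+\mathrm{Var}_z(g'),\qquad\ell_n'''=\langle g'''\rangle_z+3\,\mathrm{Cov}_z(g',g'')+\langle(g'-\langle g'\rangle_z)^3\rangle_z.$$
For $i\leqslant j\leqslant t$, apply (10) across the larger of the two gaps. With (11), this bounds the centered product moment of $g'_i,g'_j,g'_t$ by $C\rho^{(t-i)/4}a_ia_ja_t\,\Xi_i\Xi_j\Xi_t$. The other terms are bounded directly by (10) and (11). All these bounds are uniform in $z$ and in the direction, so
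$$\mathbb E\sup|\ell_n'''|\leqslant C\sum_ta_t^3\leqslant C\kappa_n.$$
Uniformly on $|z|\leqslant M$, we obtain
$$\ell_n(z)-\ell_n(0)=z\cdot\Delta_n-\tfrac12z^\top J_nz+o_{\mathbb P}(1), \tag{12}$$
where $\Delta_n=\nabla\ell_n(0)$ and $J_n=-\nabla^2\ell_n(0)$. Moreover $\mathbb E\Delta_n\Delta_n^\top=\mathbb EJ_n=G_n^{-1/2}\mathcal I_nG_n^{-1/2}$. This matrix is bounded, since $\mathcal I_n$ is at most the complete-data information, itself at most $CG_n$ with $C$ depending only on $K$ and $s_-$.

*Step 3: $J_n-\mathbb EJ_n\to0$.* Take $z=0$ and fix an integer $m\geqslant2$. In
$$\ell_n''=\sum_t\langle g_t''\rangle+\sum_{i,t}\big(\langle g_i'g_t'\rangle-\langle g_i'\rangle\langle g_t'\rangle\big),$$
the terms with $|i-t|>m$ contribute at most $C\rho^{m/2}$ in $L^1$. In each remaining term with index $t$, replace every $\langle F\rangle$ by $\mathbb E[F\mid Y_{1:n},X_{t-2m},X_{t+2m}]$, omitting indices outside $\{1,\dots,n\}$.

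Let $\tilde F$ be the change caused by this replacement. Given $Y_{1:n}$, the joint law of $(X_{t-2m},X_{t+2m})$ and $X_{t-m:t+m+1}$ is within $C\rho^m$ in total variation of the product of its two marginals. The Cauchy-Schwarz inequality gives
$$\langle\tilde F^2\rangle=\mathrm{Cov}_0(F,\tilde F)\leqslant C\rho^{m/2}\langle F^4\rangle^{1/2}.$$
By (11), the total $L^1$ error is at most $Cm\rho^{m/4}$.

By the Markov property, the new sum is $\sum_tT_t$, where $T_t$ is a function of $(X_i,Y_i)_{|i-t|\leqslant2m}$. Also $\|T_t\|_2\leqslant Ca_t\sum_{|i-t|\leqslant m}a_i$. The chain $(X_t,Y_t)$ satisfies (10) under its unconditional law, so $\mathrm{Var}(\sum_tT_t)\leqslant C_m\kappa_n^2$. Letting $n\to\infty$ and then $m\to\infty$ proves that $\mathbb E|J_n-\mathbb EJ_n|\to0$.

*Step 4: the limit.* We identify the law of $\Delta_n$ by contiguity, in the spirit of [Le Cam and Yang, 1988]. Along a subsequence, suppose that $\mathbb EJ_n\to J$. Let $\mathcal L_n=\exp(\ell_n(z)-\ell_n(0))$ for a fixed $z$. The quantity $\mathbb E[\mathcal L_n\ln\mathcal L_n]$ is at most the complete-data Kullback-Leibler divergence, which is at most $C|z|^2$. Thus $(\mathcal L_n)$ is uniformly integrable.

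For every state $x$, we have $\mathbb E[\mathcal L_n\langle\mathbf 1_{X_1=x}\rangle_z]=1/K$. The derivative of $\langle\mathbf 1_{X_1=x}\rangle_z$ is $\mathrm{Cov}_z(\mathbf 1_{X_1=x},g')$, which is bounded by $C\sum_t\rho^{t/2}a_t\Xi_t=o_{\mathbb P}(1)$. Hence $\mathbb E[\mathcal L_n\mathbf 1_{X_1=x}]\to1/K$, and $\mathbb E^*\mathcal L_n\to1$ for every true initial law. By (12), any weak limit point $\Delta$ of $\Delta_n$ under $\mathbb P^*$ has moment generating function $z\mapsto\exp(z^\top Jz/2)$. Therefore $\Delta_n\Rightarrow\mathcal N(0,J)$.

It follows that $\mathbb E\mathcal L_n^{1/2}\to\exp(-z^\top Jz/8)$. On the other hand, Proposition 1.1 and Lemma 2.1 give $\mathbb E\mathcal L_n^{1/2}\leqslant\exp(-cD_n(\theta)^2)$, and $\liminf_nD_n(\theta)^2\geqslant|z|^2$. Thus $J\succeq8c\,\mathrm{Id}$. Since the subsequence was arbitrary, this proves the lower bound on $\mathcal I_n$.

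The tightness of $\hat z_n$ and (12) now give
$$\hat z_n=(\mathbb EJ_n)^{-1}\Delta_n+o_{\mathbb P}(1),\qquad 2\{\ell_n(\hat z_n)-\ell_n(0)\}=\Delta_n^\top(\mathbb EJ_n)^{-1}\Delta_n+o_{\mathbb P}(1).$$
The deterministic matrix $\mathcal I_n^{1/2}G_n^{-1/2}(\mathbb EJ_n)^{-1/2}$ is orthogonal, so both limits follow. □

### A.4 Technical results

The first lemma is a first-order identifiability bound of the type used in [Chen, 1995, Ho and Nguyen, 2016]. We need it uniformly over unbounded means.

**Lemma 2.1.** *For every regular time $t$ and every $\theta\in\Theta$, $h_{t,1}(\theta)\geqslant c\,r_t(\theta)$.*

*Proof.* Let $\varphi_a$ be the Gaussian density with (mean, standard deviation) equal to $a\in\mathbb R\times[s_-,s_+]$. Distinct Gaussian densities are linearly independent over the polynomials, as is seen by comparing their decay at $+\infty$. Let $a^*_1,\dots,a^*_K$ be $c_0$-separated. We first claim that, for all $k_x\in\mathbb R$ and $l_x\in\mathbb R^2$,
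$$\Big\|\sum_x(k_x\varphi_{a_x^*}+l_x\cdot\nabla_a\varphi_{a_x^*})\Big\|_1\geqslant c\sum_x(|k_x|+|l_x|). \tag{13}$$
If not, there is a sequence of configurations with $\sum_x(|k_x|+|l_x|)=1$ whose left sides tend to zero. Extract a subsequence along which the coefficients converge, with a nonzero limit at some state $x_0$. Translate so that this state has mean zero. Extract again so that each $a_x^*$ converges in $[-\infty,\infty]\times[s_-,s_+]$. The components with diverging means vanish pointwise, and Fatou's lemma contradicts linear independence.

Now let $\nu$ and $\nu^*\geqslant\sigma$ be probability vectors, and let $\epsilon=\|\sum_x\nu_x\varphi_{a_x}-\sum_x\nu^*_x\varphi_{a^*_x}\|_1$. For each $\gamma>0$, if $\epsilon$ is below a constant depending on $\gamma$, then every $a_x^*$ is within $\gamma$ of some $a_{x'}$. Indeed, if some $a^*_{x_0}$ were not, the same limiting argument would give a linear relation in which its density has coefficient at most $-\sigma$.

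Take $\gamma<c_0/2$. The matching is then a bijection, and we relabel so that $|a_x-a_x^*|\leqslant\gamma$. Taylor's formula in $L^1$ and (13) yield
$$|\nu-\nu^*|+\sum_x\nu_x|a_x-a_x^*|\leqslant C\epsilon+C\gamma\sum_x\nu_x|a_x-a_x^*|.$$
For $\gamma$ and then $\epsilon$ small enough, this gives $\nu_x\geqslant\sigma/2$ and $|a_x-a_x^*|\leqslant C\epsilon$.

Finally, let $h$ be the Hellinger distance between two laws of $(Y_t,Y_{t+1})$ as in the definition of $h_{t,1}(\theta)$. Since $r_t\leqslant1$, we may assume that $h$ is small. Both true marginals have mixing weights at least $\sigma$. After separate relabellings at times $t$ and $t+1$, all means and standard deviations are therefore within $Ch$ of the true ones. Hence
$$\Big\|\sum_{x,x'}\big(\nu_xQ^\theta_t(x,x')-\nu_x^*Q^*_t(x,x')\big)f^*_{t,x}\otimes f^*_{t+1,x'}\Big\|_1\leqslant Ch.$$
Applying (13) in each variable shows that all coefficients are $O(h)$. Normalizing the rows gives $|Q^\theta_t-Q_t^*|\leqslant Ch$. Since $Q_t^*\geqslant\sigma$, the logits also differ by $O(h)$. □

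The last lemma is what removes the size of the signal from Theorem 2. When every $\mathcal A_t$ is $\{0\}$, the existence of a small exceptional set of times is the structural theorem of [Clarkson et al., 2019] for the Tukey loss. Here each time has several targets, one for each labelling.

**Lemma 2.2.** *For $t$ in a finite set $\mathcal T$, let $\eta_t:\mathbb R^d\to\mathbb R^k$ be linear. Let $\mathcal A_t\subset\mathbb R^k$ be a nonempty set of at most $a$ points, at mutual distances at least $c_0\in(0,1]$. Put $r_t=1\wedge\mathrm{dist}(\eta_t,\mathcal A_t)$, and let $R\geqslant1\geqslant\kappa>0$. There exist $\mathcal H\subset\mathcal T$ with $|\mathcal H|\leqslant2dR^2$, and a partition of $B=\{\sum_tr_t^2\leqslant R^2\}$ into at most $2R^2(CdR/\kappa)^d$ cells, within each of which*
$$\sum_{t\in\mathcal T\setminus\mathcal H}|\eta_t(\theta-\theta')|^2\leqslant\kappa^2.$$
*Here $C$ depends only on $k$, $a$ and $c_0$.*

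*Proof.* The coordinates of the maps $\eta_t$ are linear forms. For $j=1,\dots,\lfloor R^2\rfloor+1$, consider the forms of the times not yet removed. Choose among them a basis $S_j$ of their span with maximal volume, and remove the at most $d$ times from which its elements come. Let $\mathcal H$ be the set of removed times. By Cramer's rule, for each $j$, every form of a time outside $\mathcal H$ is a combination of the elements of $S_j$ with coefficients in $[-1,1]$.

If $\theta\in B$, at most $R^2$ times have $r_t(\theta)=1$. So there is a first $j$ such that $r_t(\theta)<1$ at all times removed in round $j$. Each form of $S_j$, evaluated at $\theta$, then lies in a fixed union of at most $a$ intervals of length $2$. Cut these unions into intervals of length at most $c_0/(2d\sqrt k)$. Group the elements of $B$ according to $j$ and to the intervals containing these values. There are at most $2R^2(Cd)^d$ groups.

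For $\theta,\theta'$ in one group and $t\notin\mathcal H$, we have $|\eta_t(\theta-\theta')|\leqslant c_0/2$. We deduce that
$$|\eta_t(\theta-\theta')|\leqslant r_t(\theta)+r_t(\theta').$$
This is clear if the right side is at least $c_0/2$. Otherwise, the points of $\mathcal A_t$ nearest to $\eta_t(\theta)$ and $\eta_t(\theta')$ are at distance less than $c_0$. They coincide, and the triangle inequality applies.

Each group therefore has diameter at most $2R$ for the Euclidean seminorm $(\sum_{t\notin\mathcal H}|\eta_t(\cdot)|^2)^{1/2}$ on $\mathbb R^d$. By the volume bound on covering numbers, it splits into at most $(CR/\kappa)^d$ cells of diameter at most $\kappa$. □
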